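# Performance limits of $\ell_0$ co-regularization for learning over multitask graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, we determine how far the mean-square-error guarantee for decentralized proximal multitask learning extends to $\ell_0$ co-regularization. For convex Lipschitz co-regularizers, the error is known to be $O(\mu)$, where $\mu$ is the step-size, when the regularization strength is $\eta=\kappa\mu^\alpha$ with $\alpha\ge 1/2$. For the $\ell_0$-norm, we show that the exact condition is $\alpha\ge2$ under the same assumptions on the costs and gradient noise. When the noise has a regular density, the threshold moves to $\eta$ of order $\mu$. For $\alpha>1$, the error is then asymptotically equal to that of the non-cooperative solution on every network. For every $\alpha\in[0,1)$, we exhibit one fixed problem whose steady-state error stays above a positive constant as $\mu\to0$, from every initial condition. This problem has three agents, strongly convex quadratic costs with a common minimizer, and independent Gaussian gradient noise. With bounded noise, a non-vanishing error already occurs at $\eta=100\mu$.

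**Index Terms**—Multitask graph, non-convex regularization, proximal operator, gradient noise, mean-square-error stability, lower bounds.

## I. Introduction

In multitask learning over graphs, each agent estimates its own parameter vector from streaming data. When neighboring vectors agree in most entries, the agents can cooperate by penalizing the number of entries in which they differ. This penalty, the $\ell_0$-norm, is attractive because it does not shrink the differences that are really present.

Zgheib, Calatroni, Antonini, and Nassif [1] studied a decentralized stochastic proximal strategy for such problems. They proved an $O(\mu)$ error bound for convex co-regularizers with bounded subgradients, provided that $\eta=\kappa\mu^\alpha$ with $\alpha\ge1/2$. They also computed the proximal step for the $\ell_0$-norm and reported favorable simulations, while noting that their analysis does not cover this case.

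In this work, we analyze the $\ell_0$ strategy and identify the obstruction to extending the bound. The proximal step makes agents copy each other's entries, so that three agents can become locked together. A locked group does not follow the gradient of its aggregate cost. It can even be repelled by a point that minimizes every individual cost.

**Notation.** The $m$-th entry of $w$ is $[w]_m$, the all-one vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. The *range* of finitely many numbers is their maximum minus their minimum. Positive constants $c,C$ may change between lines and never depend on $\mu$ or $\eta$. In one-step calculations, expectations are conditional on the past, and a prime marks the next iteration. Initial conditions are deterministic.

## II. Problem formulation and decentralized proximal strategy

### A. Problem formulation

Consider a connected network of $K\ge2$ agents with neighborhoods $\mathcal N_k$ and link weights $p_{k\ell}=p_{\ell k}>0$. Agent $k$ has a strongly convex cost $J_k:\mathbb R^M\to\mathbb R$ with minimizer $w_k^o$. Write $W=\mathrm{col}\{w_k\}$ and $W^o=\mathrm{col}\{w_k^o\}$. The regularized problem is
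$$W^o_\eta\in\arg\min_W\ \sum_kJ_k(w_k)+\frac\eta2\sum_k\sum_{\ell\in\mathcal N_k}p_{k\ell}\|w_k-w_\ell\|_0 .$$

Comparing its values at $W_\eta^o$ and $W^o$ gives $\|W_\eta^o-W^o\|^2=O(\eta)$. For small $\eta$, every nonzero difference in $W^o$ therefore remains nonzero in $W_\eta^o$, which forces $W_\eta^o=W^o$. When the tasks coincide, this equality holds for every $\eta$. We accordingly measure performance by
$$\mathrm{MSD}\triangleq\limsup_{i\to\infty}\mathbb E\|W_i-W^o\|^2 .$$

### B. The proximal step as a selection rule

With $s_{k,i}$ denoting the gradient noise, the strategy of [1] is
$$\begin{aligned}\psi_{k,i}&=w_{k,i-1}-\mu\nabla J_k(w_{k,i-1})+\mu s_{k,i}(w_{k,i-1}),\\ w_{k,i}&\in\arg\min_w\ \frac{\|w-\psi_{k,i}\|^2}{2\mu}+\eta\sum_{\ell\in\mathcal N_k}p_{k\ell}\|w-\psi_{\ell,i}\|_0 .\end{aligned}\tag{1}$$
Ties are resolved by a fixed rule that prefers not to move. The second step separates over entries. Each entry either stays unchanged or is replaced by a neighbor's entry at distance at most
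$$r\triangleq\Big(2\mu\eta\max_k\sum_\ell p_{k\ell}\Big)^{1/2}\le C\mu\rho,\qquad \rho\triangleq\sqrt{\eta/\mu}.\tag{2}$$

Our examples use the *triangle*, which consists of three mutual neighbors with $p_{k\ell}=1/2$. These are the weights given by the rule used in the simulations of [1]. Fix a coordinate whose three intermediate entries are distinct, and call two entries *close* if their distance is less than $\mu\rho$. There are three cases:

- If no pair is close, nothing changes.
- If exactly one pair is close, its agents *swap* their entries.
- Otherwise, each agent copies the nearest other entry. We call this a *merge*.

After a merge, only the two values of the closest pair remain. In particular, two of the three entries coincide.

### C. Related work and contributions

The closest works are [1] and its predecessor [2], which treats $\ell_1$ and reweighted $\ell_1$ co-regularizers. The convergence theory in [3] covers $\ell_0$ penalties, but applies the proximal operator of the whole regularizer. The decentralized method in [4] thresholds each agent's own vector and cooperates by linear averaging. Neither analysis applies to (1).

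It is known that nonlinear aggregation can be harmful. Median aggregation can be biased under heterogeneous data [5], and robust aggregation rules do not preserve the monotonicity of gradients [6]. The closest pair among three observations was studied as a statistic in [7]. Our proofs borrow two standard devices, Tanaka's formula [8] and Poisson-equation correctors [9].

Our contributions are as follows:

- First, under the cost and noise assumptions of [1], we prove $\mathrm{MSD}=O(\mu+\eta/\mu)$ and show that the term $\eta/\mu$ is attained (Theorem 1).
- Second, for regular noise and small $\eta/\mu$, we show that the iterates stay within mean-square distance $O(\eta+\mu^2)$ of the non-cooperative iterates (Theorem 2).
- Finally, we show that this range of $\eta$ is optimal up to a constant (Theorem 3). Its exponent remains optimal for Gaussian noise and identical tasks (Theorem 4). In that setting no lock is permanent, so the failure is a property of the steady state and cannot be removed by initialization.

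## III. Network mean-square-error stability

We begin with the conditions used in [1].

**Assumption 1** (Individual costs). Each $J_k$ is twice differentiable, with $0<\nu I\le\nabla^2J_k\le\delta I$.

**Assumption 2** (Gradient noise). Conditionally on the past, $s_{k,i}(w)$ has zero mean and second moment at most $\beta^2\|w\|^2+\sigma_s^2$.

Two of our examples use the following costs on $\mathbb R^3$, where $E_k$ is the diagonal matrix with a single one in position $k$:
$$J_k(w)=\tfrac12w^\top H_kw,\qquad H_k=B+91E_k,\qquad B=14I-5\,\mathbf 1\mathbf 1^\top.\tag{3}$$
If $t_0=[w]_k$ and $t_1,t_2$ are the other entries, then
$$w^\top H_kw=\Big(10t_0-\frac{t_1+t_2}2\Big)^2+\frac74(t_1+t_2)^2+7(t_1-t_2)^2 .\tag{4}$$
Thus $0<H_k\le105I$, and every cost is minimized at zero. However, the two agents other than $m$ both use row $m$ of $B$ in coordinate $m$. This matrix has eigenvalue $-1$ along $\mathbf 1$ and eigenvalue $14$ on the orthogonal complement.

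**Theorem 1** (General noise). *Under Assumptions 1 and 2, for sufficiently small $\mu$ and every $\eta\ge0$,*
$$\mathrm{MSD}\le C(\mu+\eta/\mu).$$
*Conversely, on the triangle with costs (3), exact gradients, and $w_{k,0}=\mathbf 1$, we have $\mathrm{MSD}\ge\eta/(700\mu)$ for all $\eta>0$ and $\mu<1/100$. Hence $\eta=\kappa\mu^\alpha$ guarantees an $O(\mu)$ error if and only if $\alpha\ge2$.*

*Proof.* Let $\widetilde W=W-W^o$. For small $\mu$, the mean-square error after the gradient step is at most $(1-\mu\nu)\|\widetilde W\|^2+C\mu^2$. By (2) and Young's inequality,
$$\mathbb E\|\widetilde W'\|^2\le(1-\mu\nu/2)\|\widetilde W\|^2+C(\mu^2+r^2/\mu).$$
Iterating proves the upper bound.

In the example, symmetry gives $[w_k]_k=x$ and $[w_k]_m=z$ for all $m\ne k$. The gradient step produces
$$x^+=(1-100\mu)x+10\mu z,\qquad z^+=(1-4\mu)z+5\mu x.$$
The proximal step keeps $z^+$. It replaces $x^+$ by $z^+$ exactly when $|x^+-z^+|<\sqrt{2\mu\eta}$. Both variables stay positive.

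The equality $x=z$ occurs infinitely often. Otherwise, the agents would eventually perform plain gradient descent and converge to zero, which would trigger a replacement. When $x=z$, we have $z^+=(1+\mu)z$ and $z^+-x^+=91\mu z$. The equality therefore persists, and $z$ grows, until $z\ge\sqrt2\rho/91$. Consequently $\|W_i\|^2\ge12\rho^2/91^2\ge\rho^2/700$ infinitely often. ∎

Noise can separate entries that would otherwise stay equal. The next condition quantifies this effect.

**Assumption 3** (Regular noise). Conditionally on the past:

1. $\mathbb E\|s_{k,i}(w)-s_{k,i}(\bar w)\|^2\le\beta^2\|w-\bar w\|^2$.
2. For every link $(k,\ell)$ and coordinate $m$, the variable $\zeta=[s_{k,i}(w_k)-s_{\ell,i}(w_\ell)]_m$ has a density bounded by a constant $b$. If $\|W-W^o\|\le1$, its density at $t$ is at most $b/(1+t^2)$.

This assumption covers the mean-square-error networks with independent Gaussian data simulated in [1]. Indeed, given the regressors, $\zeta$ is Gaussian with some mean $\bar\zeta$ and variance $v$, where $v$ is a positive combination of two independent squared Gaussians. Its density is at most $v^{-1/2}$, and also at most $C[(1+\bar\zeta^2)v^{-1/2}+v^{1/2}]/(1+t^2)$. Both bounds are integrable over the regressors because $\mathbb Ev^{-3/4}<\infty$.

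Let $W_i^{\rm nc}$ and $\mathrm{MSD}^{\rm nc}$ refer to (1) with $\eta=0$, driven by the same data.

**Theorem 2** (Behavior below the threshold). *Under Assumptions 1–3, there is $\kappa_0>0$ such that, for sufficiently small $\mu$ and $\eta\le\kappa_0\mu$,*
$$\limsup_{i\to\infty}\mathbb E\|W_i-W_i^{\rm nc}\|^2\le C(\eta+\mu^2).\tag{5}$$
*In particular, $\mathrm{MSD}=O(\mu)$ and*
$$\mathrm{MSD}/\mathrm{MSD}^{\rm nc}=1+O\big(\sqrt{\eta/\mu+\mu}\big).\tag{6}$$

*Proof.* Take $\kappa_0$ small enough that $r\le\mu$. Define
$$X=\mathrm{col}\{W-W^o,\,W^{\rm nc}-W^o\},\qquad G=\sqrt{\mu+\|X\|^2}.$$
Let $X^+$ be the value of $X$ after the gradient step. Both $\mathbb E\|X^+-X\|^2$ and $\mathbb E\|X'-X\|^2$ are at most $C\mu^2(1+G^2)\le C\mu G^2$.

We first bound the conditional probability $P$ that the proximal step changes some entry. For a given link and coordinate, let $d=[w_k-w_\ell]_m$ and $d^o=[w_k^o-w_\ell^o]_m$. After the gradient step, $d$ becomes $\mu(t+\zeta)$, where $t$ is determined by the past and $|t-d/\mu|\le CG$. Let $q=1/(1+t^2)$, and let $Q$ be the sum of $q$ over links and coordinates. Applying Assumption 3 separately for $G\le1$ and $G>1$ gives
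$$P\le C\rho(Q+G),\qquad\text{hence}\qquad rGP\le C\mu\rho^2(QG+G^2).\tag{7}$$

To control $Q$, let $\varphi(t)=\int_0^t\arctan u\,du$ and
$$F=\mu\sum\big[\varphi(d/\mu)-\varphi(d^o/\mu)\big],$$
where the sum is again over links and coordinates. This function of $X$ is $C$-Lipschitz, and $|F|\le CG$.

The remainder $\varphi(t+\zeta)-\varphi(t)-\zeta\arctan t$ is nonnegative. It is at least $cq$ when $|\zeta|\ge\min\{1,1/(4b)\}$, an event of probability at least $1/2$. Therefore
$$\mathbb E F'-F\ge c\mu Q-C\mu G-CrP.$$
The first-order Taylor remainder of $G$ lies between $0$ and $\|X'-X\|^2/(2G)$. It follows that
$$|\mathbb EG'-G|\le C(\mu G+rP),\qquad \mathbb E|(F'-F)(G'-G)|\le C\mu G^2 .$$
Set $U=FG$, so that $|U|\le CG^2$. Combining these estimates with (7), and reducing $\kappa_0$, we obtain
$$\mathbb EU'-U\ge c\mu QG-C\mu G^2.\tag{8}$$

Now let $Z=W-W^{\rm nc}$. After the gradient step, $\mathbb E\|Z^+\|^2\le(1-\mu\nu)\|Z\|^2$. If the proximal step acts, it adds at most $Cr(\|Z^+\|+r)$ to the squared norm. Since $\|Z^+\|+r\le C(G+\|X^+-X\|^2/G)$,
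$$\mathbb E\|Z'\|^2\le(1-\mu\nu)\|Z\|^2+CrGP+Cr\mu G.$$
Using (7), (8), and $r\mu G\le C(\mu\rho^2G^2+\mu^3)$, we find a constant $C_1$ for which $V=\|Z\|^2-C_1\rho^2U$ satisfies
$$\mathbb EV'\le V-\mu\nu\|Z\|^2+C\mu\rho^2G^2+C\mu^3.$$

Put $Y=\mu+\|W^{\rm nc}-W^o\|^2$, so that $G^2\le2\|Z\|^2+3Y$. For small $\kappa_0$, this yields
$$\mathbb EV'\le(1-\mu\nu/2)V+C\mu\rho^2Y+C\mu^3,\qquad\|Z\|^2\le2V+C\rho^2Y.$$
Theorem 1 with $\eta=0$ gives $\limsup_i\mathbb EY_i=O(\mu)$, and (5) follows.

Finally, a bounded density implies a variance bounded away from zero. The non-cooperative error thus satisfies $\mathbb E\|\widetilde W'\|^2\ge(1-\mu\delta)^2\|\widetilde W\|^2+c\mu^2$, so $\mathrm{MSD}^{\rm nc}\ge c\mu$. The triangle inequality in mean square gives (6). ∎

## IV. Non-vanishing error beyond the threshold

By (6), a first-order gain from cooperation requires $\eta$ to be at least of order $\mu$. We now show that the $O(\mu)$ guarantee ends at this same order. Both examples below satisfy Assumptions 1–3.

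### A. Bounded noise

**Theorem 3** (Optimality of the threshold). *On the triangle, let $M=1$ and $J_k(w)=(w-w_k^o)^2/2$, with $W^o=\mathrm{col}\{-\Delta,0,\Delta\}$. Let the noises be independent and uniform on $[-1,1]$, and let $W_0=0$. If $\mu\le1/8$, $\eta\ge100\mu$, and $1\le\Delta\le\rho/10$, then $\mathrm{MSD}\ge\Delta^2$.*

*Proof.* We have $\psi_k=(1-\mu)w_k+\mu(w_k^o+s_k)$, and the three added terms have range at most $4\mu\Delta$. Suppose that two entries of $W$ coincide and that its range is at most $4\mu\Delta$, as holds initially.

The intermediate entries are almost surely distinct. Their range is at most $8\mu\Delta<\mu\rho$, so they merge. Their closest pair is within $4\mu\Delta$, so both properties hold again. At every iteration, therefore,
$$\|W_i-W^o\|^2\ge(2\Delta-4\mu\Delta)^2/2\ge\Delta^2.\qquad∎$$

The choice $\Delta=1$ gives a fixed problem with non-vanishing error. The choice $\Delta=\rho/10$ shows that the worst case over tasks remains of order $\eta/\mu$ for regular noise.

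### B. Gaussian noise and a common task

Theorem 3 uses different tasks, a particular initialization, and noise too weak ever to separate the agents. Our main result needs none of these.

**Theorem 4** (Steady-state failure with identical tasks). *There are absolute constants $\sigma,c_0>0$ with the following property. Consider the triangle with costs (3) and independent noises*
$$s_{k,i}\sim\mathcal N\big(0,\ \sigma^2I+(1-\sigma^2)E_k\big).$$
*For every $\kappa>0$ and $\alpha\in[0,1)$, if $\eta=\kappa\mu^\alpha$ and $\mu$ is sufficiently small, then $\mathrm{MSD}\ge c_0$ for every initial condition.*

On this problem, the non-cooperative error is $O(\mu)$. By [1, Theorem 1], so is the error with $\ell_1$ co-regularization when $1/2\le\alpha<1$.

We first describe the dynamics of locked agents. In this subsection and Appendix A, $c$ and $C$ are absolute constants. We choose $\sigma$ small, then a constant $L$ large, and finally $\mu$ small. Set
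$$n=\lceil1/\mu\rceil,\qquad\Lambda=\mu^{-(1-\alpha)/20},$$
so that $2\Lambda<\rho$. A *window* consists of $n$ consecutive iterations.

Call a coordinate *locked* if two of its entries coincide and its range is at most $\mu\Lambda$. Suppose that $\|W\|\le\Lambda/500$ and that all noise entries have magnitude at most $\Lambda/4$. Then the gradient increments in each coordinate have range at most $\mu\Lambda$. As in Theorem 3, a locked coordinate merges and remains locked.

The probability that this noise bound fails within $\mu^{-2}$ iterations is smaller than every power of $\mu$. We may therefore impose the merge rule on locked coordinates, and stop the process after the first violation. This preserves the Gaussian law of each step and changes the probabilities below by a negligible amount.

We also record how locks form. After a merge, two entries coincide and the third is close to them. If $\|W\|\le z_0\triangleq\sigma^2/210$, the next gradient step moves the third entry toward a specified one of the others with probability at least $1/3$. Under the noise bound, this produces a second merge with range at most $\mu\Lambda$. Hence
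$$\text{a merge is followed by a lock with probability at least }1/4.\tag{9}$$
The same holds if the gradients are replaced by zero.

For a locked coordinate $m$, call the two agents other than $m$ *the pair*. We use the following variables:

- $x$ is the mean of the pair's entries, and $\mu\gamma$ is their distance.
- $x+\mu h$ is the entry of agent $m$.
- $\mu D$ is the range, and $\omega=(\gamma,h)$.

Either $\gamma=0$ or $|h|=\gamma/2$. The gradient step changes $(\gamma,h)$ to
$$g=|\gamma+a_1+\sqrt2\sigma N_1|,\qquad u=h+a_2+\sqrt{1+\sigma^2/2}\,N_2.\tag{10}$$
Here $N_1,N_2$ are independent standard Gaussians. The terms $a_1,a_2$ are differences of gradient entries, bounded in magnitude by $210\|W\|$. The merge then adds $\mu j$ to $x$. For $u>0$,
$$(j,\gamma',h')=\begin{cases}(u,\ 0,\ g/2-u),&u<g/2,\\ \big(\tfrac{2u+g}4,\ u-\tfrac g2,\ \tfrac{g-2u}4\big),&g/2<u<3g/2,\\ (0,\ g,\ g/2),&u>3g/2.\end{cases}\tag{11}$$
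The quantities $j,h'$ are odd in $u$, and $\gamma'$ is even.

The first lemma says that agent $m$ has little influence on coordinate $m$ once it is locked. The second says that noise creates locks reasonably often. They are proved in Appendices A and C.

**Lemma 1** (Motion of a locked coordinate). *There is a function $\chi(\omega)$ with $|\chi|\le CD$ such that the following hold when $|a_1|\le\sigma^2$.*

*(i)* $\ |\mathbb E[j+\chi(\omega')]-\chi(\omega)|\le C(|a_1|+|a_2|)(\sigma+D^2/\sigma)$.

*(ii) Suppose that $|a_2|\le\bar a$, with $1\le\bar a\le\Lambda$, throughout a window, possibly cut at a stopping time. With probability at least $1-\sqrt\mu$, we have $\mu\sum|j|\le C\sigma\bar a$ over the window and, if $\bar a=1$, also $\mu\sum D^2\le C\sigma^{4/3}$.*

**Lemma 2** (Formation of a lock). *Replace the gradients by zero, and consider one coordinate whose entries start in $[-2L\sqrt\mu,2L\sqrt\mu]$. For every $\theta>0$, there are $T\in\mathbb N$ and $C_\theta,c_\theta>0$, independent of $\mu$, such that the following has probability at least $c_\theta\mu^\theta$: the entries remain bounded by $C_\theta\sqrt\mu$ until time $Tn$, and the coordinate is locked at that time.*

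Let $A$ be the set of locked coordinates. Form a vector $y$ from all entries of the unlocked coordinates and the numbers $\sqrt2(x_m+\mu\chi(\omega_m))$, $m\in A$. Then
$$\|y\|-C\mu\Lambda\le\|W\|\le\sqrt{3/2}\,\|y\|+C\mu\Lambda.$$
Let $B_A$ be the matrix of the linear dynamics in which each unlocked entry follows its own gradient and each locked coordinate follows the mean gradient of its pair. If all coordinates are locked, then $B_A=B$. Otherwise, Appendix B shows that
$$y^\top B_Ay\ge c\|y\|^2.\tag{12}$$

Until an unlocked coordinate merges, Lemma 1(i) gives
$$y'=\Pi\,(y-\mu B_Ay+\mu e+\mu\xi).\tag{13}$$
The permutation $\Pi$ describes the swaps and is the identity when all coordinates are locked. The vector $e$ is determined by the past, $\xi$ has zero conditional mean, and
$$\|e\|\le C\varepsilon\|y\|+\mu^{3/4},\qquad\mathbb E\|\xi\|^2\le C\Big(1+\sum_{m\in A}D_m^2\Big),\qquad\varepsilon\triangleq\sigma+\sum_{m\in A}\frac{D_m^2}\sigma.$$
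The term $\mu^{3/4}$ absorbs errors of size $C\mu\Lambda^3/\sigma$.

The required condition $|a_1|\le\sigma^2$ holds if $\|W\|\le z_0$. It also holds if all coordinates are locked. In that case, the pair's vectors differ by at most $C\mu\Lambda$ and their Hessians have the same row $m$.

Finally, while $\|W\|\le1/210$, Lemma 1(ii) gives, in each window,
$$\mu\sum\varepsilon\le C\sigma^{1/3}\quad\text{with probability at least }1-3\sqrt\mu.\tag{14}$$

*Proof of Theorem 4.* When all coordinates are locked, write $y=y^\parallel+y^\perp$, with $y^\parallel$ the projection on $\mathbf 1$. Define
$$\begin{aligned}\mathcal S_0&=\{\|W\|\le2L\sqrt\mu\},\\ \mathcal S_1&=\{\text{all coordinates locked},\ \|y^\perp\|\le\|y^\parallel\|,\ \|y\|\ge L\sqrt\mu,\ \|W\|\le1\}.\end{aligned}$$

*Step 1: from a small error to $\mathcal S_0\cup\mathcal S_1$.* Define an *epoch* by fixing the current set $A$ and running until one of three events occurs: the process enters $\mathcal S_0\cup\mathcal S_1$, an unlocked coordinate merges, or $\|W\|>z_0$.

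Let $V=\|y^\perp\|^2$ if all coordinates are locked, and $V=\|y\|^2$ otherwise. If an unlocked coordinate merges, evaluate $V$ without that merge, which changes $W$ by only $o(1)$. Before the epoch ends, $V\ge\|y\|^2/2\ge L^2\mu/2$. For large $L$, (12) and (13) imply
$$\mathbb EV'\le(1-c\mu+C\mu\varepsilon)V.$$

Dividing $V$ by the product of these factors gives a nonnegative supermartingale. By (14), for small $\sigma$, the product of the first $i$ factors is at most $Ce^{-c\mu i/2}$. This bound holds throughout $O(\log(1/\mu))$ windows with probability $1-o(1)$. The maximal inequality then shows that, with probability at least $1/2$,
$$V_i\le Ce^{-c\mu i/2}V_0\quad\text{throughout the epoch}.$$
On this event, the epoch lasts $O(n\log(1/\mu))$ iterations, and $\|W\|$ grows by at most an absolute factor, up to $o(1)$.

If the epoch ends in a merge, (9) enlarges $A$ with probability at least $1/4$. At most four epochs are therefore needed. Choose $z_1=z_0/C$ with $C$ large enough to exclude the event $\|W\|>z_0$ along these epochs. From any state with $\|W\|\le z_1$, the process then reaches $\mathcal S_0\cup\mathcal S_1$ within $O(n\log(1/\mu))$ iterations with probability at least $c$.

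*Step 2: from $\mathcal S_0$ to $\mathcal S_1$.* With zero gradients, the three coordinates are independent. The events of Lemma 2 thus hold together with probability at least $c_\theta^3\mu^{3\theta}$.

Add to all entries a common constant drift with total displacement $10(C_\theta+L)\sqrt\mu$ over $Tn$ iterations. The proximal step commutes with common translations. On the same event, this reference process therefore ends in $\mathcal S_1$ and has norm $O(\sqrt\mu)$ throughout.

Along such paths, the true and reference gradients differ by $O(\sqrt\mu)$. Stop their Gaussian likelihood ratio when the norm bound is exceeded. Its second moment is at most $\exp(O(Tn\mu/\sigma^2))=O(1)$. By the Cauchy–Schwarz inequality, the true process reaches $\mathcal S_1$ within $Tn$ iterations with probability at least a constant times $\mu^{6\theta}$.

*Step 3: growth from $\mathcal S_1$.* Consider a window starting with all coordinates locked, $\|y_0^\perp\|\le\|y_0^\parallel\|$, and $\|y_0\|\ge L\sqrt\mu$. Stop if $\|y\|>10\|y_0\|$ or $\|W\|>\Lambda/500$. We claim that
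$$\max_i\Big\|y_i-y_0+\mu B\sum_{l<i}y_l\Big\|\le C\sigma^{1/3}\|y_0\|,\tag{15}$$
except with probability $3\sqrt\mu+C\mu/(\sigma^2\|y_0\|^2)$.

If $\|y_0\|\le10^{-4}$, then (14) bounds the accumulated terms $\mu e$ in (13). Doob's inequality bounds the martingale $\mu\sum\xi$, since $\mathbb ED_m^2\le C$ after the first step by (16) below.

If $\|y_0\|>10^{-4}$, we use the vector $\sqrt2x$, which differs from $y$ by at most $C\mu\Lambda$. The increment of $x$ is $-\mu Bx+\mu j$, plus $\mu$ times Gaussian noise and an error at most $C\mu^2\Lambda$. Lemma 1(ii), with $\bar a\le C\|y_0\|$, and Doob's inequality again give (15).

For small $\sigma$, Gronwall's inequality and (15) yield
$$\max_i\|y_i-(I-\mu B)^iy_0\|\le\|y_0\|/10.$$
The matrix $(I-\mu B)^n$ contracts $y^\perp$ and multiplies $y^\parallel$ by a factor between $2.5$ and $3$. Hence, unless $\|W\|$ exceeds $\Lambda/500$, the window ends with
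$$\|y_n^\parallel\|\ge2\|y_0^\parallel\|,\qquad\|y_n^\perp\|\le\|y_n^\parallel\|.$$

Over $O(\log(1/\mu))$ successive windows, the failure probabilities sum to at most $C/(\sigma^2L^2)+o(1)\le1/2$. With probability at least $1/2$, the norm therefore reaches $\Lambda/500$. A locked iteration moves $W$ by at most $C\mu\Lambda$. Thus at least $c/\mu$ of the preceding iterates have norm at least $\Lambda/1000$.

*Step 4: the steady state.* Suppose that $\mathrm{MSD}<z_1^2/2$. For all large $i$, Markov's inequality gives $\mathbb P(\|W_i\|\le z_1)\ge1/2$. By Steps 1–3 and the strong Markov property, the average of $\mathbb E\|W_l\|^2$ over the next $O(n\log(1/\mu))$ iterations is at least a constant times
$$\mu^{6\theta}\Lambda^2/\log(1/\mu).$$
With $\theta=(1-\alpha)/100$, this tends to infinity as $\mu\to0$, which is a contradiction. The theorem holds with $c_0=z_1^2/2$. ∎

## V. Conclusion

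In this work, we identified the scalings of $\eta$ for which the $\ell_0$ proximal strategy admits an $O(\mu)$ guarantee. The critical exponent is $2$ for general noise and $1$ for regular noise. With regular noise, every exponent above $1$ gives the non-cooperative error to first order. Every exponent in $[0,1)$ allows a non-vanishing error, even for identical tasks and Gaussian noise.

The lower bounds concern the worst case and do not exclude gains on particular problems, such as those observed in [1]. We have not determined the behavior at $\alpha=1$ for Gaussian noise and $\kappa>\kappa_0$.

## Appendix A: Proof of Lemma 1

By (11), each of $|j|$, $\gamma'$, and $D'$ is at most $g$. Since two entries coincide before the step, $\mu D'$ is also at most the range of the three gradient increments. For $|a_1|\le\sigma^2$ and $|a_2|\le\bar a$, this gives
$$\mathbb E(D')^4\le C\bar a^4.\tag{16}$$

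*Construction of $\chi$.* Let $\mathcal P$ be the transition operator of $\omega$ when $a_1=a_2=0$, and let $f(\omega)=\mathbb Ej$ in that case. The function $f$ is odd in $h$, and $\mathcal P$ preserves this property. Moreover, $|f|\le D+2$, so $|\mathcal Pf|\le C$.

For a bounded odd function $F$ of $u$, pairing $u$ with $-u$ gives
$$|\mathbb EF(u)|\le\|F\|_\infty\,\mathbb P(|N_2|\le|h|)\le\|F\|_\infty\min\{1,|h|\}.\tag{17}$$
By (16), $|h'|\le C$ with probability at least $1/2$. Therefore $\mathcal P^2$ contracts bounded functions that are odd in $h$ by an absolute factor less than one. The series
$$\chi=\sum_{l\ge0}\mathcal P^lf$$
converges, is odd in $h$, and satisfies $|\chi|\le D+C$.

Put $\Phi(g,u)=j+\chi(\omega')$. Then $\Phi$ is odd in $u$, and $\chi=\mathbb E\Phi$ when $a_1=a_2=0$. Applying (17) conditionally on $g$ gives
$$|\chi|\le C(1+D)\min\{1,|h|\}\le CD.$$
Consequently $|\Phi|\le Cg$.

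*Part (i).* Replacing $a_2$ by zero changes the law of $u$ by at most $|a_2|$ in total variation. It thus changes $\mathbb E\Phi$ by at most $C|a_2|(D+\sigma)$.

With $a_2=0$, (17) bounds the conditional mean of $\Phi$ given $g$ by $C|h|g$. Differentiating the Gaussian density in (10) gives
$$|\partial_{a_1}\mathbb E\Phi|\le C|h|(\mathbb Eg^2)^{1/2}/\sigma\le CD(D+\sigma)/\sigma.$$
Since $D\le\sigma+D^2/\sigma$, part (i) follows.

*Part (ii).* We have
$$\mathbb Eg^2\le\gamma^2+2\sigma^2\gamma+3\sigma^2.\tag{18}$$
Suppose first that $\bar a=1$ and $\gamma>0$, so that $|h|=\gamma/2$. With probability at least $1/4$, we have $g\ge\gamma$. On this event, $(-g/2,g/2)$ contains an interval of length $\min\{\gamma,1\}$ with endpoint $h$. Hence $\gamma'=0$ with conditional probability at least $c\min\{\gamma,1\}$, and
$$\mathbb E(\gamma')^2\le\mathbb Eg^2-c\gamma^2\min\{\gamma,1\}.$$
This inequality also holds for $\gamma=0$. Set $\tau=\sigma^{2/3}$. Using $\gamma^2\min\{\gamma,1\}\ge\tau\gamma^2-\tau^3$ and (18), we obtain
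$$\mathbb E(\gamma')^2\le(1-c\tau)\gamma^2+C\tau^3,\qquad\mathbb E(D')^2\le C(\gamma^2+\tau^3).\tag{19}$$

For general $\bar a$, (11) implies
$$|j|\le\frac{g^2-(\gamma')^2}\sigma+\sigma+g\,\mathbb I\{3g/2-\sigma<|u|<3g/2\}.$$
Indeed, if $g>\sigma$ and $|u|\le3g/2-\sigma$, then $\gamma'\le g-\sigma$. Given $g$, the event in the indicator has probability at most $\sigma$. Thus
$$\mathbb E|j|\le\frac{\gamma^2-\mathbb E(\gamma')^2}\sigma+C\sigma(1+\gamma),\qquad\mathbb E\gamma'\le C\bar a.\tag{20}$$

Sum (19) or (20) over the stopped window, and replace conditional expectations by realized values. The resulting martingales have variance at most $Cn\Lambda^4/\sigma^2$. By Chebyshev's inequality, they are at most $\sigma^2n$ in magnitude, except with probability $O(\mu\Lambda^4)=o(\sqrt\mu)$. The boundary terms are $O(\Lambda^2)=o(n)$. Hence (19) gives $\sum D^2\le C\tau^2n$, and (20) gives $\sum|j|\le C\sigma\bar an$. ∎

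## Appendix B: Proof of (12)

Give all agents the common value $x_m$ in each coordinate $m\in A$. Then $y^\top B_Ay$ is a sum of one term per agent. For $k\notin A$, this term is (4). For $k\in A$, row $k$ is omitted, and the term is
$$2(t_1+t_2)^2+7(t_1-t_2)^2-5t_0(t_1+t_2).$$
The case $A=\emptyset$ is immediate. By symmetry, two cases remain.

If $A=\{1\}$, agent 1 contributes at least $-25x_1^2/8$, and each other agent contributes at least $7x_1^2/2$.

If $A=\{1,2\}$, minimizing over their unlocked entries shows that agents 1 and 2 together contribute at least
$$\frac{199(x_1^2+x_2^2)-560x_1x_2}{36}\ge-\frac98(x_1+x_2)^2.$$
Agent 3 contributes at least $\frac74(x_1+x_2)^2+7(x_1-x_2)^2$.

In both cases, the sum is positive unless all locked values vanish. If they vanish, each term is positive definite in its remaining variables. ∎

## Appendix C: Proof of Lemma 2

Constants may now depend on $\sigma$, $\kappa$, and $L$. Divide the entries by $\mu$ and interpolate the Gaussian noise. The entries become
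$$X(t)=X(0)+Y(t)+S(t).$$
Here $Y$ is a Brownian motion with independent components of variances $1,\sigma^2,\sigma^2$, and $S$ collects the proximal jumps at integer times. The initial range is at most $R_0=4L/\sqrt\mu$. Also, $\rho\to\infty$ and $\rho=O(R_0)$.

*Effect of swaps.* Fix $\Gamma\ge2$. Start at any time with range at most $R$. Stop after time $R^2$, or earlier if the range is at most $R/\Gamma$. We claim that, for $R\ge8\Gamma\rho$, the jumps accumulated before stopping satisfy
$$\mathbb E\sup\|S\|\le C\Gamma^2\sqrt{\rho R}.\tag{21}$$

Set $R_*=R/(2\Gamma)$. A *visit* begins when two entries are within $\rho$ and ends when their distance reaches $R_*$. Before stopping, no other entries can interact during a visit, because the range exceeds $2R_*$. The difference $d$ of the two entries is a Brownian motion whose sign is flipped at integer times when $|d|<\rho$. In particular, $|d|$ is a reflected Brownian motion. For the estimate, we continue this one-dimensional process to the end of the visit, even beyond the stopping time.

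Cut the visit at the first zero of $d$, and thereafter at the first zero following each passage to $|d|=2\rho$. A piece starting at zero ends the visit with probability $2\rho/R_*$. The expected number of pieces is therefore $O(R_*/\rho)$.

Within a piece, jumps occur only during sojourns that start with $|d|\le\rho$ and end at $|d|=2\rho$ or at the end of the piece. Each sojourn after the first ends the piece with probability at least $1/2$. A sojourn has mean duration $O(\rho^2)$. The sum of its jumps is bounded by $4\rho$ plus the largest Brownian displacement during it. By Doob's and Minkowski's inequalities, the largest partial sum of jumps in a piece has conditional second moment $O(\rho^2)$.

A piece starting at zero has a law invariant under $d\mapsto-d$, so its total jump has zero conditional mean. Doob's inequality now bounds the second moment of the largest partial sum over the visit by $C\rho R_*$.

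Each visit lasts at least $R_*^2$ with conditional probability at least $c$. The expected number of visits begun before stopping is thus $O(\Gamma^2)$. This proves (21).

*Reduction of the range.* The differences of $X(0)+Y(t)$ form a nondegenerate planar Brownian motion. By time $R^2$, the range of $X(0)+Y(t)$ falls to $R/(2\Gamma)$ with probability at least $c/\log\Gamma$. This is the usual second-moment estimate: after scaling to $R=1$, the time spent in the target during $[1/2,1]$ has mean at least $c\Gamma^{-2}$ and second moment at most $C\Gamma^{-4}\log\Gamma$.

Choose $C_\Gamma$ large and suppose that $R\ge C_\Gamma\rho$. By (21) and the Brownian maximal inequality, we may also require
$$\sup\|S\|\le R/(8\Gamma),\qquad\sup\|Y\|\le C_\Gamma R,$$
while keeping probability at least $c/\log\Gamma$. On this event, the range of $X$ falls to $R/\Gamma$.

Apply this argument for $R=R_0,R_0/\Gamma,\dots$, until $R<C_\Gamma\rho$. The total time is $O(R_0^2)$, and the total displacement is $O(R_0)$. All stages succeed with probability at least
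$$(c/\log\Gamma)^{1+\log R_0/\log\Gamma},$$
which is at least a constant times $\mu^\theta$ for large $\Gamma$. Fix such a $\Gamma$.

*Locking.* Let $Q=\sum_{k<\ell}(X_k-X_\ell)^2$, which is now at most $Q_0=2C_\Gamma^2\rho^2$. Swaps preserve $Q$. Until the first merge, $Q$ is continuous, has constant positive drift, and has quadratic variation rate at least $cQ$. By Itô's formula, $Q^{-\lambda}$ is a local submartingale for a sufficiently large constant $\lambda$.

Stop just before the first merge, or when $Q\notin(\rho^2/4,2Q_0)$. Optional stopping for $Q^{-\lambda}$ shows that the upper boundary is avoided with probability bounded away from zero. Optional stopping for $Q$ shows that the mean duration is $O(\rho^2)$. The mean of the entries is a Brownian motion during this period. We may therefore also require duration $O(\rho^2)$ and displacement $O(\rho)$, keeping a probability bounded away from zero.

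If $Q\le\rho^2/4$, a merge occurs at the next integer time with probability $1-o(1)$. By (9), a lock follows the merge with probability at least $1/4$. Choose $T$ so that all these stages finish by time $Tn$.

Once the coordinate is locked, $x/\mu+\chi(\omega)$ is a martingale by Lemma 1(i). By (16), its accumulated variance until time $Tn$ is $O(n)$. Doob's inequality keeps the scaled entries within $O(R_0)$ with probability at least $1/2$. Multiplying the probabilities completes the proof. ∎
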